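# Graphical Derivatives of Normal Cone Mappings for Degenerate Parametric Conic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gfrerer and Mordukhovich computed the *graphical derivative* of the *normal cone mapping* of a Robinson stable, $C^2$-cone reducible parametric constraint system under an extra hypothesis: either the cone is polyhedral, or a range condition holds that becomes nondegeneracy under canonical perturbations. We remove this hypothesis. Robinson stability alone yields an exact representation through a linear conic system, and a closed formula of their type for *generic* parameter directions. We give sharp first-order conditions for the closed formula in a prescribed direction. We also replace their upper estimate under strict complementarity by an equality, and compute the derivative in all cases for the ice-cream cone. The results characterize *isolated calmness* of the associated variational systems.

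## 1. Introduction and Initial Discussion

Consider a *parametric constraint system* (PCS)
$$g(p,x)\in C,\qquad p\in P:=\mathbb R^m,\quad x\in X:=\mathbb R^n,\tag{1.1}$$
its feasible sets $\Gamma(p):=\{x\mid g(p,x)\in C\}$, and its *normal cone mapping* $\Psi(p,x):=N_{\Gamma(p)}(x)$. Fix $\bar z=(\bar p,\bar x)\in\operatorname{gph}\Gamma$ and $\bar x^*\in\Psi(\bar z)$. We want to compute the *graphical derivative*
$$D\Psi(v):=\{u^*\mid (v,u^*)\in T_{\operatorname{gph}\Psi}(\bar z,\bar x^*)\},\qquad v=(q,u)\in Z:=P\times X.$$

Gfrerer and Mordukhovich [7] studied this problem when $C$ is $C^2$-reducible to a convex cone $K$ and (1.1) has the *Robinson stability* (RS) property of [6]. Their main result [7, Theorems 4.2 and 5.3] computes $D\Psi$ provided that $K$ is polyhedral or $\mathcal P=P$, where
$$\mathcal P:=\{q\mid\nabla_pg(\bar z)q\in\operatorname{rge}\nabla_xg(\bar z)+\operatorname{lin}T_C(g(\bar z))\}.$$
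If $\nabla_pg(\bar z)$ is surjective, then $\mathcal P=P$ is constraint nondegeneracy. Under strict complementarity they obtain an upper estimate for $q\in\mathcal P$, which is exact under a further range condition [7, Theorem 5.6].

Related work treats either fixed constraints or polyhedral sets. For fixed constraints, see Hang, Mordukhovich and Sarabi [8] on the ice-cream cone, Liu, Sun and Pan [11] on the strict Robinson condition, and Mohammadi, Mordukhovich and Sarabi [13] on parabolically regular sets. For parametric constraints with polyhedral $C$, see Levy and Rockafellar [10], Benko, Gfrerer and Outrata [2], and Benko [1]. To our knowledge, the results of [7] remain the most general for systems that are both parametric and nonpolyhedral.

Our analysis rests on the solution set $F(q)$ of the linear conic program
$$\min_u\ -\langle\bar x^*,u\rangle\quad\text{subject to}\quad\nabla g(\bar z)(q,u)\in T_C(g(\bar z)).\tag{1.2}$$
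This program is classical in perturbation theory, where its solvability is tied to Lipschitzian behavior of minimizers [4, Chapter 4]. In terms of $F$, the formula of [7] becomes
$$D\Psi(v)=\{H_\mu v\mid\mu\in\mathcal M(v)\}+N_{F(q)}(u).\tag{1.3}$$
Here $H_\mu$ is a Hessian term and $\mathcal M(v)$ is a set of directional multipliers, both defined below. We say that the *closed formula holds at $q$* if (1.3) is true for all $u\in X$.

Under RS alone we represent $D\Psi$ exactly, in all directions, by limits of solutions to a linear conic complementarity system (Theorem 4.1). For semialgebraic $K$ this shows that $\Psi$ is proto-differentiable. The main result, Theorem 4.2, determines when the representation reduces to (1.3). Two inner semicontinuity properties of the first-order data suffice. The first is always necessary. Under Robinson's constraint qualification the second is necessary too, once variables entering only at second order are admitted. Both hold for generic $q$ with no assumption beyond RS (Theorem 4.3).

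Consequently, (1.3) holds in all directions under one condition that covers both cases of [7] and also the strict Robinson condition (Theorem 5.1). We obtain corrected exact formulas in two settings where (1.3) can fail: strict complementarity (Theorem 5.3) and the ice-cream cone (Theorem 5.4). No simple formula should be expected to cover all directions for all cones, since deciding membership in $D\Psi(v)$ is NP-hard even for linear systems (Example 6.3).

Section 2 fixes the assumptions, and Section 3 studies the linearized system. Sections 4 and 5 contain the computations of $D\Psi$. Section 6 gives the application to isolated calmness and two examples, and Section 7 concludes.

All spaces are Euclidean and identified with their duals. We write $K^*$ for the negative polar of $K$, $\operatorname{lin}K:=K\cap(-K)$, $\mathbb B$ for the closed unit ball, and $T_\Omega$ for the contingent cone. Normal cones at points outside a set are empty. Results of [7] are numbered as in its arXiv version.

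## 2. Standing Assumptions and Preliminaries

The following assumptions apply to every statement about (1.1).

**Standing Assumptions:**

**(i)** The mapping $g$ is $C^2$-smooth around $\bar z$.

**(ii)** The set $C$ is closed. There are a neighborhood $V$ of $g(\bar z)$, a closed convex cone $K\subset E$, and a $C^2$ mapping $h\colon V\to E$ such that $h(g(\bar z))=0$, $\nabla h(g(\bar z))$ is surjective, and $C\cap V=h^{-1}(K)$.

**(iii)** RS holds: near $\bar z$, the distance $\operatorname{dist}(x;\Gamma(p))$ is at most a constant times $\operatorname{dist}(g(p,x);C)$.

Put $G:=h\circ g$. Near $\bar z$, system (1.1) reads $G(p,x)\in K$. By [7, Lemma 5.2] there is $\kappa>0$ with
$$\operatorname{dist}(x;\Gamma(p))\le\kappa\operatorname{dist}(G(p,x);K)\quad\text{for }(p,x)\text{ near }\bar z.\tag{2.1}$$
For feasible $z=(p,x)$ near $\bar z$, the regular and limiting normal cones to $\Gamma(p)$ at $x$ agree. Moreover, by [7, Proposition 2.1] each $x^*\in\Psi(z)$ has the form
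$$x^*=\nabla_xG(z)^*\mu\quad\text{with}\quad\mu\in N_K(G(z)),\quad\|\mu\|\le\kappa\|x^*\|.\tag{2.2}$$

For $v=(q,u)$ we abbreviate
$$A:=\nabla_xG(\bar z),\qquad B:=\nabla_pG(\bar z),\qquad Lv:=Bq+Au,$$
$$b(v):=\tfrac12\nabla^2G(\bar z)(v,v),\qquad H_\mu v:=\nabla\big(\nabla_xG(\cdot)^*\mu\big)(\bar z)v.$$
The multiplier set
$$\mathcal M:=\{\mu\in K^*\mid A^*\mu=\bar x^*\}$$
is nonempty by (2.2). *Strict complementarity* means that $\mathcal M\cap\operatorname{ri}K^*\ne\emptyset$. By [7, Lemma 5.1], $\mathcal P=\{q\mid Bq\in\operatorname{rge}A+\operatorname{lin}K\}$.

*Robinson's constraint qualification* (RCQ) means that $\operatorname{rge}A+K=E$, or equivalently $K^*\cap\ker A^*=\{0\}$. It implies RS [4, Theorem 2.87] and compactness of $\mathcal M$.

A set-valued mapping $\Phi$ is *inner semicontinuous* (isc) at $a$ if $\operatorname{dist}(y;\Phi(a_k))\to0$ whenever $a_k\to a$ and $y\in\Phi(a)$. We record two standard facts of convex analysis.

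**Lemma 2.1 (duality under an error bound).** *Let $K_0\subset E$ be a closed convex cone, let $Q$ be a linear operator into $E$, and put $\Omega:=\{s\mid Qs+c\in K_0\}$. Suppose that $\operatorname{dist}(s;\Omega)\le\kappa\operatorname{dist}(Qs+c;K_0)$ for all $s$. Then for every $s^*\in Q^*K_0^*$,*
$$\inf_{s\in\Omega}-\langle s^*,s\rangle=\max\{\langle\mu,c\rangle\mid\mu\in K_0^*,\ Q^*\mu=s^*\},$$
*and some maximizer satisfies $\|\mu\|\le\kappa\|s^*\|$.*

**Proof.** Weak duality gives "$\ge$". With $r:=\kappa\|s^*\|$, the error bound shows that the infimum equals
$$\inf_s\big[-\langle s^*,s\rangle+r\operatorname{dist}(Qs+c;K_0)\big]=\inf_s\max_{\mu\in K_0^*\cap r\mathbb B}\big[\langle Q^*\mu-s^*,s\rangle+\langle\mu,c\rangle\big].$$
The set $K_0^*\cap r\mathbb B$ is compact and convex, so the minimax theorem finishes the proof. $\square$

**Lemma 2.2 (convex graphs over polyhedra).** *A mapping $\Phi$ with convex graph and polyhedral domain $\Omega$ is isc relative to $\Omega$.*

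**Proof.** Fix $y\in\Phi(a)$. Choose finitely many $(a_i,y_i)\in\operatorname{gph}\Phi$ such that the vectors $a_i-a$ generate $T_\Omega(a)$. Let $a^k\to a$ in $\Omega$. By Carathéodory's theorem, $a^k-a=\sum_i\lambda_i^k(a_i-a)$ with $\lambda_i^k\ge0$, where the vectors with nonzero coefficients are linearly independent. Hence $\lambda_i^k\to0$. For large $k$ the points $y+\sum_i\lambda_i^k(y_i-y)$ lie in $\Phi(a^k)$, and they converge to $y$. $\square$

## 3. Second-Order Properties of the Linearized System

We begin with a variant of [7, Proposition 3.1] in which only the decision component is corrected.

**Proposition 3.1 (inherited error bounds).** *Let $Lv\in K$. For each $s\in Z$ there is $\tilde s\in s+(\{0\}\times X)$ such that*
$$L\tilde s+b(v)\in T_K(Lv),\qquad\|\tilde s-s\|\le\kappa\operatorname{dist}\big(Ls+b(v);T_K(Lv)\big).$$
*In particular, the sets $T(q):=\{u\mid Bq+Au\in K\}$ are nonempty, and*
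$$\operatorname{dist}(u;T(q))\le\kappa\operatorname{dist}(Bq+Au;K)\quad\text{for all }(q,u).\tag{3.1}$$

**Proof.** Uniformly for $s$ in bounded sets,
$$G(\bar z+tv+t^2s)=t\big(Lv+t(Ls+b(v))\big)+o(t^2).$$
Convexity of $K$ gives $t^{-1}\operatorname{dist}(Lv+te;K)\to\operatorname{dist}(e;T_K(Lv))$ for every $e$. Hence (2.1) provides $s_t\in s+(\{0\}\times X)$ with $G(\bar z+tv+t^2s_t)\in K$ and
$$\|s_t-s\|\le\kappa\operatorname{dist}\big(Ls+b(v);T_K(Lv)\big)+o(1).$$
By the same expansion, any cluster point of $s_t$ as $t\downarrow0$ serves as $\tilde s$. The case $v=0$ is (3.1). $\square$

Program (1.2) minimizes $-\langle\bar x^*,\cdot\rangle$ over $T(q)$. Denote its value by $\sigma(q)$, and set
$$\Pi:=B^*\mathcal M,\qquad\Theta(p^*):=\{\mu\in\mathcal M\mid B^*\mu=p^*\}.$$
For $\mu\in\mathcal M\cap N_K(Lv)$ define the gap
$$\gamma_v(\mu):=\sup_{\nu\in\Theta(B^*\mu)}\langle\nu-\mu,b(v)\rangle\ge0.\tag{3.2}$$
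The *directional* and *limiting directional* multiplier sets are
$$\mathcal M(v):=\{\mu\in\mathcal M\cap N_K(Lv)\mid\gamma_v(\mu)=0\},$$
$$\overline{\mathcal M}(v):=\{\mu\mid\exists\,\mu_k\to\mu\text{ with }\mu_k\in\mathcal M\cap N_K(Lv),\ \gamma_v(\mu_k)\to0\}.$$
The first is the union of the sets $\mathcal M(\bar z,z^*;v)$ that occur in [7, Theorem 4.2].

Part (ii) of the next proposition extends the approximate duality of [8] and [7, Proposition 3.2] to nonoptimal multipliers, with a uniform bound.

**Proposition 3.2 (duality for the linearized system).**

**(i)** *The set $\Pi$ is compact and convex, $\sigma$ is its support function, and $F$ has closed graph. For $\mu\in\mathcal M$ and $v=(q,u)$,*
$$\mu\in N_K(Lv)\iff u\in F(q)\ \text{ and }\ B^*\mu\in\partial\sigma(q).\tag{3.3}$$

**(ii)** *There is $R\ge0$ such that, for all $v$ and all $\mu\in\mathcal M\cap N_K(Lv)$, the supremum in (3.2) is attained in $R\mathbb B$. For every $\varepsilon>0$ there are also $s\in Z$ and $b'\in E$ with*
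$$\|b'-b(v)\|\le\varepsilon,\qquad Ls+b'\in K,\qquad\langle\mu,Ls+b'\rangle\ge-\gamma_v(\mu)-\varepsilon.\tag{3.4}$$

**Proof.** By (3.1) and Lemma 2.1, $\sigma$ is the support function both of $\Pi$ and of its compact convex subset $B^*(\mathcal M\cap\kappa\|\bar x^*\|\mathbb B)$. The two sets therefore coincide. Since $\sigma$ is continuous, $\operatorname{gph}F$ is closed. For $u\in T(q)$ we have
$$-\langle\mu,Lv\rangle=\big(-\langle\bar x^*,u\rangle-\sigma(q)\big)+\big(\sigma(q)-\langle B^*\mu,q\rangle\big).$$
Both summands are nonnegative, which proves (3.3).

For (ii), Proposition 3.1 lets us apply Lemma 2.1 with $K_0=T_K(Lv)$, $Q=L$, $c=b(v)$, and $s^*=L^*\mu$. The dual feasible set is $\Theta(B^*\mu)$, because all elements of this set are orthogonal to $Lv$. We obtain attainment with $R:=\kappa\max_{p^*\in\Pi}\|(p^*,\bar x^*)\|$, together with
$$\inf\{-\langle\mu,Ls+b(v)\rangle\mid Ls+b(v)\in T_K(Lv)\}=\gamma_v(\mu).$$
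Take an $\varepsilon/2$-minimizer $s$. Since $T_K(Lv)=\operatorname{cl}(K-\mathbb R_+Lv)$, there are $b'$ arbitrarily close to $b(v)$ and $\alpha\ge0$ with $L(s+\alpha v)+b'\in K$. Replacing $s$ by $s+\alpha v$ gives (3.4). $\square$

We now define the central object. Let $\mathcal W(v)$ be the closed set of all pairs $(\mu,w^*)$ for which there are $t_k\downarrow0$ and $(v_k,b_k,\mu_k,w_k^*)\to(v,b(v),\mu,w^*)$ with
$$\mu_k\in N_K(Lv_k+t_kb_k),\qquad A^*\mu_k=\bar x^*+t_kw_k^*.\tag{3.5}$$
The *critical cone* is $\mathcal K:=F(0)=\{d\mid Ad\in K,\ \langle\bar x^*,d\rangle=0\}$. For $d\in\mathcal K$, relation (3.5) gives $t_k\langle w_k^*,d\rangle=\langle\mu_k,Ad\rangle\le0$. Passing to the limit here and in (3.5), and using (3.3), we get
$$(\mu,w^*)\in\mathcal W(v)\ \Longrightarrow\ \mu\in\mathcal M\cap N_K(Lv),\quad u\in F(q),\quad w^*\in\mathcal K^*.\tag{3.6}$$

The following lemma is an argument of Brøndsted–Rockafellar type [5].

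**Lemma 3.3 (approximate complementarity suffices).** *The set $\mathcal W(v)$ does not change if the first condition in (3.5) is relaxed to*
$$\mu_k\in K^*,\qquad y_k:=Lv_k+t_kb_k\in K,\qquad\langle\mu_k,y_k\rangle=o(t_k).$$

**Proof.** Let $(d_k,\beta_k)$ solve
$$\min_{d,\beta}\ -t_k^{-1}\langle\mu_k,y_k+Ad+t_k\beta\rangle+\tfrac12\|d\|^2+\tfrac12\|\beta\|^2\quad\text{subject to}\quad y_k+Ad+t_k\beta\in K.$$
The first term is nonnegative on the feasible set, and the value at $(0,0)$ tends to zero. Thus $(d_k,\beta_k)\to0$. The constraint operator is surjective, so the optimality conditions give $\tilde\mu_k\in N_K(y_k+Ad_k+t_k\beta_k)$ with
$$\tilde\mu_k=\mu_k-\beta_k,\qquad A^*\tilde\mu_k=A^*\mu_k-t_kd_k.$$
Hence $(v_k+(0,d_k),\,b_k+\beta_k,\,\tilde\mu_k,\,w_k^*-d_k)$ satisfies (3.5). $\square$

With $\mathcal M(v)$ in place of $\overline{\mathcal M}(v)$, the next inclusion is essentially the lower estimate of [7, Theorem 3.3].

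**Proposition 3.4 (lower estimate).** *For every $v=(q,u)$ we have $\overline{\mathcal M}(v)\times N_{F(q)}(u)\subset\mathcal W(v)$.*

**Proof.** Take $w^*\in N_{F(q)}(u)$ and $\nu_k\to\mu$ with $\nu_k\in\mathcal M\cap N_K(Lv)$ and $\gamma_v(\nu_k)\to0$. We claim that, for each $k$,
$$(w^*,0)\in\operatorname{cl}\{(A^*\eta,\langle\eta,Lv\rangle)\mid\eta\in K^*+\mathbb R\nu_k\}.$$
Otherwise separation gives $(d,\alpha)$ with $\langle w^*,d\rangle>0$ and $Ad+\alpha Lv\in K\cap\nu_k^\perp$. Since $Lv\in K\cap\nu_k^\perp$, we may increase $\alpha$ until it is positive. Then (3.3) gives $u+d/\alpha\in F(q)$, which contradicts $w^*\in N_{F(q)}(u)$.

We can therefore choose $\eta_k\in K^*+\mathbb R\nu_k$ with $A^*\eta_k\to w^*$ and $\langle\eta_k,Lv\rangle\to0$. By (3.4) there are $s_k$ and $b_k\to b(v)$ such that $e_k:=Ls_k+b_k\in K$ and $\langle\nu_k,e_k\rangle\to0$. Let $t_k\downarrow0$ so fast that $\mu_k:=\nu_k+t_k\eta_k\in K^*$ and
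$$t_k\big(\|s_k\|+\|\eta_k\|+\|\eta_k\|\,\|e_k\|\big)\to0.$$
With $v_k:=v+t_ks_k$ we get $y_k=Lv+t_ke_k\in K$ and
$$t_k^{-1}\langle\mu_k,y_k\rangle=\langle\nu_k,e_k\rangle+\langle\eta_k,Lv\rangle+t_k\langle\eta_k,e_k\rangle\to0.$$
Now apply Lemma 3.3. $\square$

For the opposite inclusion we introduce two conditions at a direction $q\in P$. They involve only the first-order data $K$, $A$, $B$, and $\bar x^*$.

**(C1)** The mapping $F$ is isc at $q$.

**(C2)** If $(q_k,p_k^*)\to(q,p^*)$ with $p_k^*\in\partial\sigma(q_k)$, then $\operatorname{dist}(\nu;\Theta(p_k^*))\to0$ for every $\nu\in\Theta(p^*)$.

The proof in [7] uses its extra hypothesis to bound the quotients $B^*(\mu_k-\mu)/t_k$. We do not bound them. Instead we use the Minty parameterization of $\operatorname{gph}\partial\sigma$ to choose a comparison point at which the parameter term has a favorable sign.

**Theorem 3.5 (product structure).** *If (C1) and (C2) hold at $q$, then $\mathcal W(v)=\mathcal M(v)\times N_{F(q)}(u)$ for all $v=(q,u)$.*

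**Proof.** By Proposition 3.4 only "$\subset$" remains. Take $(\mu,w^*)\in\mathcal W(v)$ with sequences as in (3.5), and write $v_k=(q_k,u_k)$. By (3.6) and (3.3), $u\in F(q)$ and $p^*:=B^*\mu\in\partial\sigma(q)$. The latter means that $q\in N_\Pi(p^*)$.

Let $p_k^*$ be the projection of $q_k+B^*\mu_k$ onto $\Pi$, and put
$$q_k':=q_k+B^*\mu_k-p_k^*.$$
Then $q_k'\in N_\Pi(p_k^*)$, that is, $p_k^*\in\partial\sigma(q_k')$. The projection is continuous and maps $q+p^*$ to $p^*$, so $(q_k',p_k^*)\to(q,p^*)$.

Fix any $u'\in F(q)$ and $\nu\in\Theta(p^*)$. Conditions (C1) and (C2) give $u_k'\in F(q_k')$ and $\nu_k\in\Theta(p_k^*)$ with $u_k'\to u'$ and $\nu_k\to\nu$. By (3.3), $\nu_k\in N_K(Bq_k'+Au_k')$. Monotonicity of $N_K$ yields
$$\begin{aligned}0&\le\big\langle\mu_k-\nu_k,\ B(q_k-q_k')+A(u_k-u_k')+t_kb_k\big\rangle\\&=-\|q_k-q_k'\|^2+t_k\langle w_k^*,u_k-u_k'\rangle+t_k\langle\mu_k-\nu_k,b_k\rangle.\end{aligned}$$
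Drop the first term, divide by $t_k$, and pass to the limit:
$$\langle w^*,u'-u\rangle\le\langle\mu-\nu,b(v)\rangle.$$
The choice $\nu=\mu$ gives $w^*\in N_{F(q)}(u)$. The choice $u'=u$ gives $\gamma_v(\mu)=0$. $\square$

## 4. Graphical Derivative of the Normal Cone Mapping via Reduction Data

Our first computation needs nothing beyond the standing assumptions.

**Theorem 4.1 (exact representation under Robinson stability).** *For every $v\in Z$,*
$$D\Psi(v)=\{H_\mu v+w^*\mid(\mu,w^*)\in\mathcal W(v)\}.\tag{4.1}$$
*In particular, $D\Psi$ is determined by $K$, $\bar x^*$, $\nabla G(\bar z)$, and $\nabla^2G(\bar z)$. If $K$ is semialgebraic, then so is $\operatorname{gph}D\Psi$. In that case $\Psi$ is also proto-differentiable: every $(v,u^*)\in\operatorname{gph}D\Psi$ satisfies $\operatorname{dist}((\bar z+tv,\bar x^*+tu^*);\operatorname{gph}\Psi)=o(t)$.*

**Proof.** Let $\bar x^*+t_ku_k^*\in\Psi(z_k)$, where $z_k=\bar z+t_kv_k$, $t_k\downarrow0$, and $(v_k,u_k^*)\to(v,u^*)$. By (2.2), along a subsequence there are corresponding multipliers $\mu_k\to\mu$. Taylor expansion gives
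$$G(z_k)=t_k(Lv_k+t_kb_k)\ \text{ with }b_k\to b(v),\qquad\nabla_xG(z_k)^*\mu_k=A^*\mu_k+t_kH_\mu v+o(t_k).$$
Hence $(\mu,u^*-H_\mu v)\in\mathcal W(v)$.

Conversely, take sequences as in (3.5) and put $(p_k,x_k):=\bar z+t_kv_k$. Then $G(p_k,x_k)=t_k(Lv_k+t_kb_k)+o(t_k^2)$. By (2.1) there are $x_k'\in\Gamma(p_k)$ with $\|x_k'-x_k\|=o(t_k^2)$.

Fix a small closed ball $U$ around $\bar x$. The function $\varphi_k:=-\langle\mu_k,G(p_k,\cdot)\rangle$ is nonnegative on $\Gamma(p_k)\cap U$, and $\varphi_k(x_k')=o(t_k^2)$. Let $\tilde x_k$ minimize $\varphi_k+\frac12\|\cdot-x_k'\|^2$ over this compact set. Then $\|\tilde x_k-x_k'\|^2\le2\varphi_k(x_k')$, so $\tilde x_k=x_k+o(t_k)$. For large $k$, Fermat's rule gives
$$\Psi(p_k,\tilde x_k)\ni\nabla_xG(p_k,\tilde x_k)^*\mu_k-(\tilde x_k-x_k')=\bar x^*+t_k(H_\mu v+w^*)+o(t_k).$$
This proves (4.1).

Now let $K$ be semialgebraic. The set $\Sigma$ of all $(t,v',b',\mu',w')$ with $t>0$ that satisfy the two relations in (3.5) is semialgebraic. Moreover, $(\mu,w^*)\in\mathcal W(v)$ means that $(0,v,b(v),\mu,w^*)\in\operatorname{cl}\Sigma$. Since $b(v)$ and $H_\mu v$ are polynomial, $\operatorname{gph}D\Psi$ is semialgebraic by the Tarski–Seidenberg theorem.

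By the curve selection lemma [3, Theorem 2.5.5], each such point of $\operatorname{cl}\Sigma$ is the endpoint of a continuous curve in $\Sigma$. Near that endpoint the coordinate $t$ takes all small positive values. Thus (3.5) can be realized, for large $k$, along any prescribed sequence $t_k\downarrow0$. The construction above keeps this sequence, which proves proto-differentiability. $\square$

By Proposition 3.4 and (3.6), the inclusion "$\supset$" in (1.3) always holds, and both sides are empty when $u\notin F(q)$. The main theorem settles the opposite inclusion.

**Theorem 4.2 (sharp conditions for the closed formula).** *Let $q\in P$.*

**(i)** *If (C1) and (C2) hold at $q$, then the closed formula holds at $q$.*

**(ii)** *If the closed formula holds at $q$, then (C1) holds at $q$. The two properties are equivalent when $\operatorname{rge}L+\operatorname{lin}K=E$, in particular when $\nabla g(\bar z)$ is surjective.*

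**(iii)** *Assume RCQ and $F(q)\ne\emptyset$. Then (C1) and (C2) hold at $q$ if and only if the closed formula holds at $q$ for the system*
$$G(p,x)+\tau e\in K\tag{4.2}$$
*with decision variables $(x,\tau,e)\in X\times\mathbb R\times E$, reference point $(\bar x,0,0)$, and normal $(\bar x^*,0,0)$.*

**Proof.** Assertion (i) follows from Theorems 3.5 and 4.1. If $\operatorname{rge}L+\operatorname{lin}K=E$, then $L^*$ is injective on $\operatorname{span}K^*$. Hence $\Theta$ is single-valued and affine on $\Pi$, and (C2) is automatic. So the second statement in (ii) follows from the first.

To prove the first, we show that every $u^*$ in the right-hand side of (1.3) satisfies
$$\langle u^*,u'-u\rangle\le R\,\big\|\nabla^2G(\bar z)\big(v,(0,u'-u)\big)\big\|\quad\text{for all }u'\in F(q).\tag{4.3}$$
It is enough to treat $u^*=H_\mu v$ with $\mu\in\mathcal M(v)$. For $s\in(0,1]$ put $v_s:=(q,u+s(u'-u))$. By (3.3), $\mu\in N_K(Lv_s)$, so some $\nu_s\in R\mathbb B$ attains $\gamma_{v_s}(\mu)$. Then
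$$\langle\nu_s-\mu,b(v_s)\rangle\ge0\ge\langle\nu_s-\mu,b(v)\rangle.$$
Hence $\langle\mu,b(v_s)-b(v)\rangle\le R\|b(v_s)-b(v)\|$. Dividing by $s$ and letting $s\downarrow0$ gives (4.3).

Suppose now that (C1) fails. We construct elements of $D\Psi$ that violate (4.3). There are $u'\in F(q)$, $q_k\to q$, and $\delta>0$ with $\operatorname{dist}(u';F(q_k))>\delta$. Write $U_\rho:=u'+\rho\mathbb B$ and
$$m_k(\rho):=\min\{-\langle\bar x^*,u\rangle\mid u\in T(q_k)\cap U_\rho\},\qquad\rho\ge\delta/2.$$
By (3.1), $\operatorname{dist}(u';T(q_k))\to0$. So for large $k$ the function $m_k$ is finite and convex, and
$$\sigma(q_k)\le m_k(\delta)\le m_k(\delta/2)\le\sigma(q)+o(1).$$
Therefore $\lambda_k:=m_k(\delta/2)-m_k(\delta)\to0$. Also $\lambda_k>0$. Otherwise $U_{\delta/2}$ would contain a local, hence global, solution of the convex program defining $F(q_k)$.

Fix $M>0$ and define
$$t_k:=\frac{\lambda_k}{M\delta^2},\qquad\Gamma_k:=\frac{\Gamma(\bar p+t_kq_k)-\bar x}{t_k},\qquad\psi_k(u):=-\langle\bar x^*,u\rangle+\frac{\lambda_k}{2\delta^2}\|u-u'\|^2.$$
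By Taylor expansion, (2.1), and (3.1), there is $c>0$ independent of $M$ with the following property for large $k$. Every point of $T(q_k)\cap U_{5\delta}$ is within $ct_k$ of $\Gamma_k$, and every point of $\Gamma_k\cap U_{5\delta}$ is within $ct_k$ of $T(q_k)$. For large $k$, the function $\psi_k$ is Lipschitz on $U_{6\delta}$ with constant $\ell:=\|\bar x^*\|+1$.

Let $u_k$ minimize $\psi_k$ over $\Gamma_k\cap U_{5\delta}$, and take $\hat u_k\in T(q_k)$ within $ct_k$ of $u_k$. If $M>4\ell c/\delta^2$, comparison with a point attaining $m_k(\delta)$ gives
$$\psi_k(\hat u_k)\le m_k(\delta)+\tfrac12\lambda_k+2\ell ct_k<m_k(\delta)+\lambda_k.\tag{4.4}$$
Put $r_k:=\|\hat u_k-u'\|/\delta$. If $r_k\le1/2$, then $\psi_k(\hat u_k)\ge m_k(\delta/2)=m_k(\delta)+\lambda_k$. If $r_k\ge4$, convexity of $m_k$ gives
$$\psi_k(\hat u_k)\ge m_k(\delta)-2\lambda_k(r_k-1)+\tfrac12\lambda_kr_k^2=m_k(\delta)+\tfrac12\lambda_k(r_k-2)^2\ge m_k(\delta)+2\lambda_k.$$
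Both cases contradict (4.4), so $1/2<r_k<4$. Thus $u_k$ is interior to $U_{5\delta}$ for large $k$, and Fermat's rule yields
$$\bar x^*+t_kM(u'-u_k)\in\Psi(\bar p+t_kq_k,\bar x+t_ku_k).$$
A cluster point $u$ of $(u_k)$ satisfies $\delta/2\le\|u-u'\|\le4\delta$ and $u^*:=M(u'-u)\in D\Psi(q,u)$. The left side of (4.3) is then at least $M\delta^2/4$, while the right side is bounded independently of $M$. Taking $M$ large proves (ii).

For (iii), note that (4.2) satisfies RCQ and has the same $\mathcal M$, $\Theta$, and $\sigma$ as the original system. Its linearized solution map is $F(\cdot)\times\mathbb R\times E$. So "only if" follows from (i), and the closed formula for (4.2) implies (C1) by (ii).

Suppose that this formula holds but (C2) fails. Take $(q_k,p_k^*)\to(q,p^*)$ in $\operatorname{gph}\partial\sigma$ and $\nu\in\Theta(p^*)$ with $\operatorname{dist}(\nu;\Theta(p_k^*))\ge\delta>0$. Separation gives unit vectors $e_k$ with $\langle\nu-\mu',e_k\rangle\ge\delta$ for all $\mu'\in\Theta(p_k^*)$. Let $\mu_k$ maximize $\langle\cdot,e_k\rangle$ over the compact set $\Theta(p_k^*)$. Along a subsequence, $e_k\to\bar e$ and $\mu_k\to\mu\in\Theta(p^*)$, with $\langle\nu-\mu,\bar e\rangle\ge\delta$.

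By (C1) choose $v_k=(q_k,u_k)\in\operatorname{gph}F$ converging to some $v=(q,u)$. For system (4.2), the quantities $b(\cdot)$ and $H_\mu(\cdot)$ in a direction $(v,\tau,e)$ equal
$$b(v)+\tau e\qquad\text{and}\qquad(H_\mu v,\langle\mu,e\rangle,\tau\mu).\tag{4.5}$$
Hence $\mu_k$ is a directional multiplier for $(v_k,1,e_k-b(v_k))$. The inclusion "$\supset$" in (1.3) and closedness of tangent cones show that the derivative in the direction $(v,1,\bar e-b(v))$ contains a vector with last component $\mu$.

By the closed formula and (4.5), this last component is a directional multiplier. It must therefore maximize $\langle\cdot,\bar e\rangle$ over $\Theta(p^*)$, contradicting $\langle\nu-\mu,\bar e\rangle\ge\delta$. $\square$

Conditions (C1) and (C2) can fail only on a small set of directions.

**Theorem 4.3 (the closed formula in generic directions).** *The closed formula holds at every $q$ outside a meager subset of $P$. If $K$ is semialgebraic, this subset can be chosen semialgebraic and of dimension less than $m$.*

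**Proof.** Both $F$ and the dual solution map $F^d(q):=\{\mu\in\mathcal M\mid\langle B^*\mu,q\rangle=\sigma(q)\}$ have closed graphs. A closed-graph mapping between Euclidean spaces is continuous outside a meager set [14, Theorem 5.55]. Hence the set $P_0$ of points where $F$ or $F^d$ is not isc is meager. If $K$ is semialgebraic, so is $P_0$, and then $\dim P_0<m$ because $P_0$ has empty interior.

It remains to verify (C2) at $q\notin P_0$. Take $(q_k,p_k^*)\to(q,p^*)$ in $\operatorname{gph}\partial\sigma$, $\nu\in\Theta(p^*)\subset F^d(q)$, and $\varepsilon>0$. For all $q'$ in an open neighborhood of $q$, the set $F^d(q')$ meets $\nu+\varepsilon\mathbb B$. On that neighborhood $\sigma$ therefore equals the support function of the compact convex set
$$\Pi_\varepsilon:=B^*\big(\mathcal M\cap(\nu+\varepsilon\mathbb B)\big).$$
Consequently $p_k^*\in\partial\sigma(q_k)\subset\Pi_\varepsilon$ for large $k$. This says that $\operatorname{dist}(\nu;\Theta(p_k^*))\le\varepsilon$. $\square$

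## 5. Computing the Graphical Derivative for Particular Classes of Systems

All formulas translate to the data of (1.1) by the chain rule, as in [7, Section 5]. The substitution $\lambda=\nabla h(g(\bar z))^*\mu$ maps $\mathcal M$ bijectively onto
$$\Lambda:=\{\lambda\in N_C(g(\bar z))\mid\nabla_xg(\bar z)^*\lambda=\bar x^*\}.$$
We have $\Pi=\nabla_pg(\bar z)^*\Lambda$, and neither (C1) nor (C2) depends on $h$. With $S_\mu:=\nabla^2\langle\mu,h\rangle(g(\bar z))$,
$$H_\mu v=\nabla\big(\nabla_xg(\cdot)^*\lambda\big)(\bar z)v+\nabla_xg(\bar z)^*S_\mu\nabla g(\bar z)v,$$
$$2\langle\mu,b(v)\rangle=\langle\lambda,\nabla^2g(\bar z)(v,v)\rangle+\langle S_\mu\nabla g(\bar z)v,\nabla g(\bar z)v\rangle.$$

The next theorem requires polyhedrality only of $\Pi$. This is automatic for a scalar parameter or a unique multiplier.

**Theorem 5.1 (the closed formula in all directions).** *If $\Pi$ is polyhedral, the following are equivalent:*

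- *the closed formula holds at every $q$;*
- *the closed formula holds at $q=0$;*
- *program (1.2) has a solution for every $q$.*

*The set $\Pi$ is polyhedral and these properties hold in each of the following cases.*

**(a)** *The cone $K$ is polyhedral.*

**(b)** *Some $\lambda\in\Lambda$ satisfies*
$$\operatorname{rge}\nabla_pg(\bar z)\subset\operatorname{rge}\nabla_xg(\bar z)+\big(T_C(g(\bar z))\cap\lambda^\perp\big).\tag{5.1}$$

**(c)** *$m=1$ and strict complementarity holds.*

**Proof.** If the closed formula holds at $0$, then $F$ is isc there by Theorem 4.2. Since $0\in F(0)$, we get $F(q)=kF(q/k)\ne\emptyset$ for large $k$.

Suppose that all sets $F(q)$ are nonempty. The normal cones to the polytope $\Pi$ at its vertices are finitely many polyhedra covering $P$. On each of them $\sigma$ is linear, so the restriction of $F$ has convex graph. Lemma 2.2 gives (C1) everywhere. The same lemma, applied to $\Theta$, gives (C2). Theorem 4.2(i) completes the proof of the equivalences.

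In case (a), $\Pi$ is a linear image of a polyhedron, and (1.2) is a linear program with finite value.

In case (b), let $\mu$ correspond to $\lambda$. For each $q$ there is $u$ with $Bq+Au\in K\cap\mu^\perp$. By (3.3), $u\in F(q)$ and $\sigma(q)=\langle B^*\mu,q\rangle$. Hence $\Pi=\{B^*\mu\}$.

In case (c), $\Pi$ is an interval. The dual of (1.2) has finite value and a feasible point in $\operatorname{ri}K^*$, so (1.2) is solvable by conic duality. $\square$

Condition (5.1) holds if $\mathcal P=P$. It holds with $\lambda=0$ if $\bar x^*=0$, because the sets $T(q)$ are nonempty. It also holds under the *strict Robinson condition*, which says that its right-hand side is the whole space.

In place of $N_{F(q)}(u)$, the formula of [7] has the $X$-projection of the normal cone at $v$ to $L^{-1}(K\cap\mu^\perp)$. By (3.3), $F(q)$ is the section of this cone at $q$. So the projection is always contained in $N_{F(q)}(u)$, with equality if the cone is polyhedral or projects onto $P$. Thus cases (a) and (b) contain the main theorem of [7]. Moreover, whenever (1.3) fails, so does the formula in [7].

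**Corollary 5.2 (cones for which the closed formula always holds).** *The closed formula holds in all directions for all Robinson stable systems over $K$ if and only if $K$ is polyhedral. Otherwise it fails for a linear system that has a scalar parameter and satisfies RCQ.*

**Proof.** Sufficiency is Theorem 5.1(a). Let $K$ be nonpolyhedral. By Mirkil's theorem [12], a closed convex cone whose two-dimensional projections are all closed is polyhedral. So there are a linear surjection $Q\colon E\to\mathbb R^2$ and $r\in\operatorname{cl}(QK)\setminus QK$.

The nonclosed planar cone $QK$ has an interior point $r_0$. Choose $0\ne a\in(QK)^*$ with $\langle a,r\rangle=0$. Then $\langle a,r_0\rangle<0$, so there is $c$ with $\langle c,r_0\rangle=0$ and $\langle c,r\rangle=1$.

Put $X:=(Q^*c)^\perp$ and $G(p,x):=x+pe$, where $Qe=r$. Let $\bar z=0$, and let $\bar x^*$ be the projection of $Q^*a\in K^*$ onto $X$. RCQ holds because $Q^*c$ takes both signs on $K$.

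For $q=1$, the points $Q(u+e)$ with $u\in T(1)$ are exactly $r+sr_0$ with $s>0$. The corresponding objective value is $-s\langle a,r_0\rangle$. Hence $F(1)=\emptyset$, and the closed formula fails at $0$ by Theorem 5.1. $\square$

Next we make [7, Theorem 5.6] exact. We use an assumption weaker than strict complementarity: on each bounded subset of $K^*$ there is $\ell\ge0$ with
$$\operatorname{dist}(\mu;\mathcal M)\le\ell\,\|A^*\mu-\bar x^*\|.\tag{5.2}$$

**Theorem 5.3 (exact formula under strict complementarity).** *Strict complementarity implies (5.2). Under (5.2), for all $v=(q,u)\in\mathcal P\times X$ we have $\mathcal W(v)=\overline{\mathcal M}(v)\times N_{F(q)}(u)$, and hence*
$$D\Psi(v)=\{H_\mu v\mid\mu\in\overline{\mathcal M}(v)\}+N_{F(q)}(u).$$

**Proof.** The first claim is well known. Take $\bar\mu\in\mathcal M$ and $\rho>0$ with $\bar\mu+(\rho\mathbb B\cap\operatorname{span}K^*)\subset K^*$. For $\mu\in K^*$, let $\eta$ be the least-norm solution in $\operatorname{span}K^*$ of $A^*\eta=\bar x^*-A^*\mu$. With $s:=\|\eta\|/\rho$ we have $(\mu+\eta+s\bar\mu)/(1+s)\in\mathcal M$, which gives (5.2).

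Now write $Bq\in A\hat u+\operatorname{lin}K$. Then $F(q)=\mathcal K-\hat u$, and
$$\langle\eta,Lv\rangle=\langle A^*\eta,u+\hat u\rangle\quad\text{for all }\eta\in\operatorname{span}K^*.\tag{5.3}$$
Take $(\mu,w^*)\in\mathcal W(v)$ with sequences as in (3.5), and put $y_k:=Lv_k+t_kb_k$. By (3.6), $u+\hat u\in\mathcal K$ and $w^*\in\mathcal K^*$. By (5.3), $\mathcal M\subset N_K(Lv)$.

Assumption (5.2) gives $\hat\mu_k\in\mathcal M$ with $\|\mu_k-\hat\mu_k\|=O(t_k)$. Let $\nu_k\in R\mathbb B$ attain $\gamma_v(\hat\mu_k)$. Since $L^*\nu_k=L^*\hat\mu_k$ and $y_k\to Lv$, identity (5.3) yields
$$\begin{aligned}0\le\frac{\langle\mu_k-\nu_k,y_k\rangle}{t_k}&=\Big\langle\frac{\mu_k-\hat\mu_k}{t_k},y_k\Big\rangle+\langle\hat\mu_k-\nu_k,b_k\rangle\\&=\langle w^*,u+\hat u\rangle-\gamma_v(\hat\mu_k)+o(1).\end{aligned}$$
Both leading terms in the last line are nonpositive. Hence $\gamma_v(\hat\mu_k)\to0$ and $\langle w^*,u+\hat u\rangle=0$. Thus $\mu\in\overline{\mathcal M}(v)$ and $w^*\in N_{\mathcal K}(u+\hat u)=N_{F(q)}(u)$. Proposition 3.4 and Theorem 4.1 complete the proof. $\square$

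If $C$ is an ice-cream cone and $g(\bar z)\ne0$, the reduced cone is polyhedral. The next theorem settles the remaining case, the vertex, in all directions.

**Theorem 5.4 (complete computation for the ice-cream cone).** *Let $K=\{(y_0,y')\mid y_0\ge\|y'\|\}$. The closed formula holds at every $q$ unless*
$$\mathcal P\ne P,\qquad\bar x^*\ne0,\qquad\text{and strict complementarity fails.}\tag{5.4}$$
*In case (5.4), $\mathcal M$ is a singleton $\{\bar\mu\}$, and*
$$D\Psi(v)=H_{\bar\mu}v+\mathcal K^*\ \text{ if }u\in F(q),\qquad D\Psi(v)=\emptyset\ \text{ otherwise.}$$

**Proof.** By Theorem 5.1(b) we may assume that $\bar x^*\ne0$ and that $Bq_0\notin\operatorname{rge}A$ for some $q_0$. Choose $u_\pm\in T(\pm q_0)$. The vectors $\pm Bq_0+Au_\pm\in K$ are nonzero and lie on different rays, since otherwise $Bq_0\in\operatorname{rge}A$. Their sum therefore belongs to $\operatorname{rge}A\cap\operatorname{int}K$.

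The linear automorphisms of $K$ act transitively on $\operatorname{int}K$. After composing $h$ with one of them, we may assume that $(1,0)\in\operatorname{rge}A$. Then the reflection $J(y_0,y'):=(-y_0,y')$ preserves $\operatorname{rge}A$ and fixes $\ker A^*$ pointwise. It follows that
$$\mathcal M=\bar\mu+(\rho\mathbb B\cap\ker A^*),\qquad0\ne\bar\mu\in K^*\cap\operatorname{rge}A,\qquad\rho:=\sqrt{-\langle\bar\mu,J\bar\mu\rangle}.$$
Strict complementarity means that $\rho>0$.

Suppose first that $\rho>0$. The sets $\Theta(p^*)$ are parallel sections of a ball. They vary continuously on $\Pi$, so (C2) holds.

In the variable $y=Bq+Au$, program (1.2) minimizes $-\langle\bar\mu,y\rangle$ over $K\cap(Bq+\operatorname{rge}A)$. Since $\bar\mu\in\operatorname{int}K^*$, minimizers exist and are locally bounded in $q$. They lie in $K\cap\mu^\perp$ for a dual solution $\mu\ne0$, hence on one ray, where the objective is injective. So the minimizer $y(q)$ is unique, and it is continuous because $\operatorname{gph}F$ is closed. Therefore $F(q)=A^{-1}(y(q)-Bq)$ is isc, and Theorem 4.2(i) applies.

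Suppose now that $\rho=0$, and put $\bar y:=J\bar\mu\in\operatorname{rge}A$. Since $K\cap\bar\mu^\perp=\mathbb R_+\bar y$,
$$\operatorname{gph}F=L^{-1}(\mathbb R_+\bar y),\qquad\mathcal K^*=\{A^*\eta\mid\eta\in\operatorname{rge}A,\ \langle\eta,\bar y\rangle\le0\}.$$
Let $Lv=\alpha\bar y$ with $\alpha\ge0$. In view of (3.6), (4.1), and closedness of $\mathcal W(v)$, it suffices to show that $(\bar\mu,A^*\eta)\in\mathcal W(v)$ whenever $\eta\in\operatorname{rge}A$ and $\langle\eta,\bar y\rangle<0$.

Since $\operatorname{rge}L\ne\operatorname{rge}A$, there is a unit vector $e\in\operatorname{rge}L\cap\ker A^*$. For small $t>0$ put
$$\rho_t^2:=-\langle\bar\mu+t\eta,J(\bar\mu+t\eta)\rangle=-2t\langle\eta,\bar y\rangle+O(t^2)>0,\qquad\mu_t:=\bar\mu+t\eta+\rho_te.$$
Then $\mu_t\to\bar\mu$ and $\langle\mu_t,J\mu_t\rangle=0$. Hence $\mu_t\in K^*$ and $J\mu_t\in K\cap\operatorname{rge}L$. Also $A^*\mu_t=\bar x^*+tA^*\eta$.

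Choose $v_t\to v$ with $Lv_t=\alpha J\mu_t$. By (3.4) there are $s_k$ and $b_k\to b(v)$ with $e_k:=Ls_k+b_k\in K$ and $\langle\bar\mu,e_k\rangle\to0$. Let $t_k\downarrow0$ so fast that $t_ks_k\to0$ and $\langle\mu_{t_k},e_k\rangle\to0$. The points
$$L(v_{t_k}+t_ks_k)+t_kb_k=\alpha J\mu_{t_k}+t_ke_k$$
and the multipliers $\mu_{t_k}$ then satisfy the conditions of Lemma 3.3. $\square$

## 6. Applications to Parametric Variational Systems and Examples

Let $f\colon Z\to X$ be continuously differentiable with $f(\bar z)=-\bar x^*$. Consider the solution map with tilt parameter $a^*$,
$$S(p,a^*):=\{x\mid a^*\in f(p,x)+N_{\Gamma(p)}(x)\}.$$
It is *isolatedly calm* at the reference point if there is $\ell\ge0$ such that $\|x-\bar x\|\le\ell\|(p-\bar p,a^*)\|$ for all $(p,a^*,x)\in\operatorname{gph}S$ near $(\bar p,0,\bar x)$. Put $\mathcal F_\mu u:=\nabla_xf(\bar z)u+H_\mu(0,u)$.

**Theorem 6.1 (characterizations of isolated calmness).** *The map $S$ is isolatedly calm if and only if there are no $0\ne u\in\mathcal K$ and $\mu\in\mathcal M$ with $(\mu,-\mathcal F_\mu u)\in\mathcal W(0,u)$. This inclusion has the following explicit forms.*

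**(i)** *If (C1) and (C2) hold at $0$: $\ \mu\in\mathcal M(0,u)$ and $-\mathcal F_\mu u\in N_{\mathcal K}(u)$.*

**(ii)** *If (5.2) holds: $\ \mu\in\overline{\mathcal M}(0,u)$ and $-\mathcal F_\mu u\in N_{\mathcal K}(u)$.*

**(iii)** *If $K$ is an ice-cream cone and (5.4) holds: $\ -\mathcal F_{\bar\mu}u\in\mathcal K^*$.*

**Proof.** By the Levy–Rockafellar criterion [9], isolated calmness means that the graphical derivative of $S$ at the reference point maps $0$ to $\{0\}$. Directly from the definition, this image is $\{u\mid-\nabla_xf(\bar z)u\in D\Psi(0,u)\}$. Apply Theorem 4.1, and then Theorems 3.5, 5.3, and 5.4. $\square$

Part (ii) closes the gap under strict complementarity between the sufficient condition of [7, Theorem 6.2(ii)] and the necessary condition of [7, Theorem 6.3].

In part (iii), suppose that $A$ is injective. Then $\mathcal K$ is a ray $\mathbb R_+u$, and $S$ is isolatedly calm exactly when $\langle\mathcal F_{\bar\mu}u,u\rangle<0$. So in this class positive definiteness of $\mathcal F_{\bar\mu}$ always rules out isolated calmness of $S$. The system in [7, Example 6.4] belongs to this class.

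The first example shows that the set $\overline{\mathcal M}(v)$ is needed in Theorem 5.3.

**Example 6.2 (both earlier estimates can be strict).** Let $K:=\mathbb S^2_-\times\mathbb R_-$, where $\mathbb S^2_-$ is the cone of negative semidefinite $2\times2$ matrices. Write multipliers as
$$\mu=\left(\begin{pmatrix}\alpha&\beta\\\beta&\omega\end{pmatrix},\rho\right).$$
Define $A$, $B$, and $\bar e$ by
$$A^*\mu=\alpha+\omega+\rho,\qquad B^*\mu=(\alpha,\beta),\qquad\langle\mu,\bar e\rangle=-\omega.$$
Consider (4.2) with $G(p,x)=Bp+Ax$, $\bar z=0$, and $\bar x^*=1$. RCQ and strict complementarity hold.

Let $v$ be the direction $(q,u,\tau,e)=(0,0,1,\bar e)$. Then $\gamma_v(\mu)=\omega-\beta^2/\alpha$ if $\alpha>0$, and $\gamma_v(\mu)=\omega$ if $\alpha=0$. Every rank-one positive semidefinite matrix is a limit of such matrices with $\alpha>0$ and the same trace. Hence
$$\overline{\mathcal M}(v)=\{\mu\in\mathcal M\mid\alpha\omega=\beta^2\},$$
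while $\mathcal M(v)$ omits the points with $\alpha=0<\omega$. Thus $\mathcal M(v)\subsetneq\overline{\mathcal M}(v)\subsetneq\mathcal M$.

By Theorem 5.3 and (4.5), the last components of the vectors in $D\Psi(v)$ form exactly $\overline{\mathcal M}(v)$. The lower estimate [7, Theorem 3.3] gives $\mathcal M(v)$, and the upper estimate [7, Theorem 5.6] gives $\mathcal M$. In particular, Theorem 5.1(c) does not extend to $m=2$.

The second example shows how complicated (4.1) can be in the exceptional directions of Theorem 4.3.

**Example 6.3 (the range of every quadratic map occurs).** Let $\Phi\colon\mathbb R^r\to\mathbb R^d$ be any homogeneous quadratic mapping. Using $4\xi_i\xi_j=(\xi_i+\xi_j)^2-(\xi_i-\xi_j)^2$, write
$$\Phi(\xi)=\sum_{i=1}^N\ell_i(\xi)^2c_i,\qquad\sum_{i=1}^Nc_i=0,$$
with a linear map $\ell\colon\mathbb R^r\to\mathbb R^N$. Let $Q\colon\mathbb R^N\to\mathbb R^{N'}$ be a linear surjection with kernel $\operatorname{rge}\ell$.

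Take $K:=(\mathbb S^2_-)^N$, and denote the entries of the $i$-th block of $\mu$ by $\alpha_i,\beta_i,\omega_i$ as above. With $\mathbf 1:=(1,\dots,1)$, define
$$A^*\mu:=\Big(\alpha+\big(\textstyle\sum_i\omega_i\big)\mathbf 1,\ Q\beta,\ \sum_i\omega_ic_i\Big),\qquad G(p,x):=Ax+p,\qquad\bar z:=0,\qquad\bar x^*:=(\mathbf 1,0,0).$$
RCQ holds because $K^*\cap\ker A^*=\{0\}$. The multiplier with all blocks equal to $I/(N+1)$ shows strict complementarity. Let all blocks of $q$ equal $\operatorname{diag}(0,-1)$. We claim that
$$D\Psi(q,0)=\mathbb R^N\times\mathbb R^{N'}\times\operatorname{cl}\Phi(\mathbb R^r).\tag{6.1}$$

For "$\subset$", take sequences as in (3.5) and suppress the index $k$. By (3.6), $(\alpha,\beta,\omega)\to(\mathbf 1,0,0)$. Each block of $\mu_k$ is orthogonal to a nonzero negative semidefinite matrix. It is therefore singular, so $\omega_i=\beta_i^2/\alpha_i$.

The equation in (3.5) gives $\alpha_i=a+O(t)$ with $a:=1-\sum_j\omega_j\to1$. It also gives $\beta=\ell(\xi)+O(t)$ for suitable $\xi$. Since $\beta\to0$, we get $\omega_i=\ell_i(\xi)^2/a+o(t)$. So the third component of $w_k^*$ equals $\Phi(\xi/\sqrt{at})+o(1)$.

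For "$\supset$", fix $w_1,\beta'\in\mathbb R^N$ and $\xi\in\mathbb R^r$, and set
$$\alpha:=\mathbf 1+t\big(w_1-\|\ell(\xi)\|^2\mathbf 1\big),\qquad\beta:=\sqrt t\,\ell(\xi)+t\beta',\qquad\omega_i:=\beta_i^2/\alpha_i.$$
The resulting multiplier $\mu_t$ is normal to $K$ at the point $q_t$ with blocks $-\zeta_i\zeta_i^{\mathsf T}$, where $\zeta_i:=(-\beta_i/\alpha_i,1)^{\mathsf T}$. We have $q_t\to q$ and $(A^*\mu_t-\bar x^*)/t\to(w_1,Q\beta',\Phi(\xi))$. Closedness of $D\Psi(q,0)$ gives (6.1).

The set (6.1) need not be convex, whereas the right side of (1.3) is convex for linear $G$.

Finally, given an integer vector $a\in\mathbb Z^r$, take $\Phi(\xi):=(\xi_1^2,\dots,\xi_r^2,\langle a,\xi\rangle^2)$. Its range is closed. It contains $(1,\dots,1,0)$ exactly when $\langle a,\xi\rangle=0$ for some $\xi\in\{-1,1\}^r$, which is the partition problem. The construction uses rational data computable in polynomial time. Hence deciding whether $u^*\in D\Psi(v)$ is NP-hard, even for linear systems satisfying RCQ and strict complementarity.

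## 7. Concluding Remarks

Under Robinson stability alone, the graphical derivative of the parametric normal cone mapping is determined by the linearized conic system and the Hessian of the constraints. It has the closed form (1.3) in generic directions. In a prescribed direction, that form is governed by continuity of the solutions and multipliers of the linearized program, and it requires neither nondegeneracy nor polyhedrality.

Two limitations remain. The representation (4.1), valid in all directions, involves limits; Example 6.3 rules out a polynomial-time membership test in general unless $\mathrm P=\mathrm{NP}$. Also, (C2) has been proved necessary only in the sense of Theorem 4.2(iii), since a particular Hessian may hide its failure. It would be of interest to extend these results to the parabolically regular sets of [13].

## References

1. M. Benko, *On inner calmness\*, generalized calculus, and derivatives of the normal cone mapping*, arXiv:1910.13309.
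2. M. Benko, H. Gfrerer and J. V. Outrata, *Stability analysis for parameterized variational systems with implicit constraints*, Set-Valued Var. Anal. 28 (2020); arXiv:1902.07464.
3. J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.
4. J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, 2000.
5. A. Brøndsted and R. T. Rockafellar, *On the subdifferentiability of convex functions*, Proc. Amer. Math. Soc. 16 (1965), 605–611.
6. H. Gfrerer and B. S. Mordukhovich, *Robinson stability of parametric constraint systems via variational analysis*, SIAM J. Optim. 27 (2017), 438–465.
7. H. Gfrerer and B. S. Mordukhovich, *Second-order variational analysis of parametric constraint and variational systems*, SIAM J. Optim. 29 (2019), 423–453; arXiv:1711.07082.
8. N. T. V. Hang, B. S. Mordukhovich and M. E. Sarabi, *Second-order variational analysis in second-order cone programming*, Math. Program. 180 (2020); arXiv:1707.07766.
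9. A. B. Levy, *Implicit multifunction theorems for the sensitivity analysis of variational conditions*, Math. Program. 74 (1996), 333–350.
10. A. B. Levy and R. T. Rockafellar, *Variational conditions and the proto-differentiation of partial subgradient mappings*, Nonlinear Anal. 26 (1996), 1951–1964.
11. Y. Liu, Y. Sun and S. Pan, *Computation of graphical derivatives of normal cone maps to a class of conic constraint sets*, arXiv:1709.05592.
12. H. Mirkil, *New characterizations of polyhedral cones*, Canad. J. Math. 9 (1957), 1–4.
13. A. Mohammadi, B. S. Mordukhovich and M. E. Sarabi, *Parabolic regularity in geometric variational analysis*, Trans. Amer. Math. Soc. 374 (2021); arXiv:1909.00241.
14. R. T. Rockafellar and R. J-B. Wets, *Variational Analysis*, Springer, 1998.
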